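# On Inference for Underlying Effects via the Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The coefficients of a linear support vector machine (SVM) are commonly read as effects of individual variables, although they are defined through a loss function rather than a probability model. The paper gives conditions under which this reading supports valid inference. The $p$ features may have any log-concave density, the class probability is an unknown continuous function of a linear index with values in $(0,1)$, and the index coefficients are Gaussian random effects of effective rank $k\ge p^\epsilon$. The SVM is unpenalised, possibly convolution-smoothed, and assumed not to degenerate to a constant rule. We show that its population slope lies within $O_P(k^{-1/2}\log p)$ of a multiple of the true effects, in the metric of the feature covariance. If $p/n\to0$, $kp/(n\log^2p)\to\infty$ and that covariance is well conditioned, Wald statistics centred at this multiple are asymptotically standard normal for all but a vanishing proportion of the variables. An example shows that the rate and the condition on $kp$ are sharp up to logarithmic factors: when $kp/n\to0$, the proportion of irrelevant variables declared significant can tend to one. With dense effects, such inference is therefore guaranteed for $\sqrt n\log n\ll p\ll n$ and can fail for $p\ll\sqrt n$.

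**Keywords:** support vector machines, Bahadur representation, link misspecification, log-concave distributions, random projections

## 1. Introduction

Distribution theory for the linear support vector machine (Cortes and Vapnik, 1995) takes as its target the slope $w^*$ that minimises the population hinge loss. Koo et al. (2008) obtained a Bahadur representation for a fixed number $p$ of features. Wang et al. (2019) and Rybak et al. (2025) smoothed the loss and let $p$ grow with the sample size $n$, the latter arriving at the condition $p^{7/3}=o(n)$. Zhou et al. (2026) considered sparse $w^*$. The purpose of such inference, as Rybak et al. (2025) explain, is to assess the evidence that a variable really matters. That requires a connection between $w^*$ and the mechanism generating the data.

Rybak et al. (2025, Section 9) propose one: ratios of SVM coefficients should agree with those of the linear in probability model, and have the same meaning as ratios of logistic coefficients. Their argument treats the best linear rule as if it minimised the hinge loss over all rules, and some condition on the features is needed. The classical one is that the conditional mean of the features given the true index is linear (Li and Duan, 1989). It holds in every direction only for elliptical distributions (Eaton, 1986). Without it, an irrelevant variable can have a non-zero SVM coefficient, which a test that is valid for $w^*$ will eventually detect.

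We show that high dimension repairs this, and determine how much is needed. Suppose that the features are log-concave, with arbitrary dependence, and that the outcome follows a single-index model with an unknown continuous link. Let the vector $\beta$ of effects be Gaussian with effective rank $k\ge p^\epsilon$; roughly, $k$ counts the relevant variables. Provided that the SVM is not degenerate, $w^*$ is within $O_P(k^{-1/2}\log p)$ of a multiple of $\beta$. The sampling error is of order $(p/n)^{1/2}$, and it dominates when
$$kp\gg n\log^2p .$$
Under this condition and $p=o(n)$, we obtain a Bahadur representation centred at a multiple of the true effects. For well-conditioned features, Wald statistics with a simple standard error then have the correct limit for all but a vanishing proportion of the variables. These results hold for the hinge loss itself, for its convolution-smoothed versions, and for logistic regression with a wrong link.

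The condition is a lower bound on the dimension, and apart from the logarithm it cannot be weakened. We give a log-concave design, and links, for which the limiting rate of false rejections rises from the nominal level to one as $n/(kp)$ goes from zero to infinity. The limit is one whenever $p\to\infty$ and $p^{7/3}=o(n)$. For dense effects, the range in which we can guarantee inference about $\beta$ thus lies entirely above the range that Rybak et al. (2025) obtained for $w^*$.

The main tool is a quantitative form of the phenomenon of Hall and Li (1993), that conditional means given a random projection are nearly linear. Our bound has the optimal order in $k$ up to a logarithm, and allows $p$ to be any fixed power of $k$. It needs no smoothness of the function being averaged, which is what admits the hinge loss.

The remainder is arranged as follows. Section 3 reviews earlier work and defines the estimator. Section 4 contains the guarantees and Section 5 the example. Section 6 returns to the interpretation of the coefficients and states the limits of the results. Appendix A collects the auxiliary results, and the proofs are in Appendices B and C.

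## 2. Notation

Limits are taken as $n\to\infty$ with $p=p_n\to\infty$. The letter $C$ stands for a constant that does not depend on $n$ or $p$ and may differ between occurrences. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the root sum of squares of a matrix or tensor. The standard basis vectors are $e_j$, and $\mathring X=(1,X^T)^T$.

The variable $N$ is standard normal, with density $\phi$ and distribution function $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. Sums over $y$ run over $\{-1,1\}$. The symbols $O_P$ and $o_P$ refer to the joint law of the effects and the sample.

## 3. SVM Coefficients and Underlying Effects

Let $X\in\mathbb R^p$ have mean $\mu$ and covariance $\Sigma$. Given $\beta$, the observations $(X_i,Y_i)_{i=1}^n$ are independent copies of $(X,Y)$, where $Y\in\{-1,1\}$ and
$$\mathbb P(Y=1\mid X,\beta)=\pi\{\beta^T(X-\mu)\}.\tag{1}$$
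The link $\pi$ is unknown and absorbs the intercept and the signal strength. Put $\pi_1=\pi$ and $\pi_{-1}=1-\pi$.

### 3.1 Existing Approaches

Brillinger (1983), Ruud (1983) and Li and Duan (1989) showed that a misspecified fit recovers $\beta$ up to scale when $\mathbb E(X\mid\beta^TX)$ is linear. Li et al. (2011) used this condition for the hinge loss, and Chang et al. (2026) studied the SVM as an estimator of binary choice models in fixed dimension.

Hall and Li (1993) proved that linearity holds approximately for most directions in high dimension. Leeb (2013) treated conditional variances, and Steinberger and Leeb (2018) gave non-asymptotic bounds. Those papers control the conditional moments themselves, whereas we need only their averages against a given function. We need these to an accuracy that can be compared with the sampling error. Bounds of this averaged kind are available for features with independent coordinates (Ai et al., 2014; Goldstein and Wei, 2019). Normal approximation of the projection itself goes back to Sudakov (1978) and Diaconis and Freedman (1984), and Bobkov et al. (2020) obtained rates from a Poincaré inequality.

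When $p$ is proportional to $n$, Sur and Candès (2019) and Bellec (2025) give inference for index coefficients with Gaussian features. Montanari and Saeed (2022) extend Gaussian risk calculations to designs whose projections are nearly normal in every direction of the parameter set. We make no assumption of either kind, but require $p=o(n)$.

### 3.2 The Estimator and its Standard Error

Consider losses of the form
$$\ell(t)=\mathbb E(V-t)_+,\qquad \ell'(t)=-\mathbb P(V>t),\tag{2}$$
where $V$ is an auxiliary integrable random variable and $\ell'$ is the right derivative. The hinge loss has $V=1$. Convolution smoothing with a symmetric kernel $K$ and bandwidth $h$ has $V=1+hV_0$, where $V_0$ has density $K$. A standard logistic $V$ gives logistic regression.

Let $(\hat b,\hat w)$ be any minimiser of $n^{-1}\sum_i\ell\{Y_i(b+w^TX_i)\}$, and let $(b^*,w^*)$ be any minimiser of its expectation given $\beta$.

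The multiple of $\beta$ being estimated comes from a two-dimensional problem. Let $\mathbb P(Y_0=1\mid N)=\pi(N)$, and let $(b_0,c_0)$ minimise
$$M(b,c)=\mathbb E\,\ell\{Y_0(b+cN)\}.$$
When $c_0\ne0$, the first-order conditions are
$$\mathbb E\varphi(N)=\mathbb E\{N\varphi(N)\}=0,\qquad \varphi(u)=\sum_y y\,\pi_y(u)\,\mathbb P\{V>y(b_0+c_0u)\}.\tag{3}$$
With $u_y=(yV-b_0)/c_0$, define
$$\sigma^2=\mathbb E\big[\ell'\{Y_0(b_0+c_0N)\}^2\big],\quad \rho=\frac1{|c_0|}\sum_y\mathbb E\{\pi_y(u_y)\phi(u_y)\},\quad \gamma=\mathbb E\{(N^2-1)\varphi(N)\}.$$

Write $\hat m_i=Y_i(\hat b+\hat w^TX_i)$ for the fitted margins and $\hat\Sigma$ for the sample covariance matrix. With $\eta=(p/n)^{1/4}+1/\log p$, set
$$\hat\sigma^2=\frac1n\sum_{i=1}^n\ell'(\hat m_i)^2,\qquad \hat\rho=\frac1{2n\eta}\sum_{i=1}^n\{\ell'(\hat m_i+\eta)-\ell'(\hat m_i-\eta)\}.$$
The standard error of a contrast $a^T\hat w$ is
$$\operatorname{se}(a)=\frac{\hat\sigma}{\hat\rho}\Big(\frac{a^T\hat\Sigma^{-1}a}{n}\Big)^{1/2}.\tag{4}$$
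For the hinge loss, $\hat\sigma^2$ is the proportion of margins below one and $\hat\rho$ estimates their density at one.

## 4. Theoretical Guarantees

**Assumption 1** *The vector $X$ has a log-concave density on $\mathbb R^p$.*

Let $\varpi$ be the Poincaré constant of $\bar X=\Sigma^{-1/2}(X-\mu)$, that is, the least number such that $\operatorname{var}F(\bar X)\le\varpi\,\mathbb E\|\nabla F(\bar X)\|^2$ for all smooth $F$. Always $\varpi\ge1$, and Klartag (2023) proved that $\varpi\le C\log p$. It is bounded when $X$ is an affine image of independent log-concave blocks of bounded size.

**Assumption 2** *The effects satisfy $\beta\sim N(0,\Omega)$, independently of the features. The matrix $\Lambda=\Sigma^{1/2}\Omega\Sigma^{1/2}$ has trace one, and its effective rank $k=1/\|\Lambda\|$ satisfies $k\ge p^\epsilon$ for a fixed $\epsilon>0$.*

The trace condition fixes the scale of the index. The matrix $\Omega$ may be singular, and we call variable $j$ *irrelevant* if $\Omega_{jj}=0$. If $\Sigma$ has bounded condition number and $s$ variables have independent effects of comparable variance, the others being irrelevant, then $k\asymp s$.

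**Assumption 3** *The link $\pi:\mathbb R\to(0,1)$ is fixed and continuous. The variable $V$ may depend on $n$, but converges in $L^1$ to a limit that is not almost surely zero. For the limiting loss, $M$ has a minimiser with $c\neq0$.*

This allows a fixed bandwidth, or one tending to zero at any rate. The last condition excludes the constant SVM that arises under severe class imbalance (Rifkin et al., 1999). For the hinge loss it holds, for instance, if $\mathbb EY_0=0$ and $\mathbb E(Y_0N)\ne0$, since then $\min_bM(b,0)=M(0,0)$ and $\partial M/\partial c\neq0$ at the origin.

The Hessian of $M$ at such a minimiser is $|c_0|^{-1}\sum_y\mathbb E\{\pi_y(u_y)\phi(u_y)(1,u_y)^T(1,u_y)\}$. It is positive definite because $u_1\ne u_{-1}$ when $V\ne0$. The limiting minimiser is therefore unique, and by convexity the minimisers for the $n$th loss converge to it. Below, $b_0$, $c_0$ and $\varphi$ belong to the $n$th loss, while $\sigma$, $\rho$ and $\gamma$ denote the limiting values.

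### 4.1 Approximation and Estimation Error

**Theorem 4 (Approximation error)** *Under Assumptions 1–3,*
$$\|\Sigma^{1/2}(w^*-c_0\beta)\|=O_P(\varpi/\sqrt k).$$
*If also $p/n\to0$, then $\|\Sigma^{1/2}(\hat w-c_0\beta)\|=O_P(\sqrt{p/n}+\varpi/\sqrt k)$.*

Since $\|\Sigma^{1/2}\beta\|\to1$ in probability, these are relative errors. The multiplier $c_0$ depends on the link and the loss, but not on the distribution of the features.

### 4.2 Wald-type Inference

Let $\psi_i=-Y_i\,\ell'[Y_i\{b_0+c_0\beta^T(X_i-\mu)\}]$.

**Theorem 5 (Bahadur representation)** *Suppose that Assumptions 1–3 hold and that*
$$p/n\to0,\qquad kp/(n\varpi^2)\to\infty.\tag{5}$$
*Then*
$$\Big\|\Sigma^{1/2}(\hat w-c_0\beta)-\frac1{n\rho}\sum_{i=1}^n\psi_i\,\Sigma^{-1/2}(X_i-\mu)\Big\|=o_P\big(\sqrt{p/n}\big).$$

The remainder is negligible in most directions, in the following sense. Let $a_1,\dots,a_L$ be non-zero contrasts, which may depend on $\beta$ but not on the sample, and let $\bar a_l=\Sigma^{-1/2}a_l/\|\Sigma^{-1/2}a_l\|$. Call the family *spread* if
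$$\Big\|\frac1L\sum_{l=1}^L\bar a_l\bar a_l^T\Big\|\le\frac Cp.\tag{6}$$

**Theorem 6 (Normal approximation)** *Suppose that Assumptions 1–3 and (5) hold. For a spread family, put $T_l=a_l^T(\hat w-c_0\beta)/\operatorname{se}(a_l)$. Then, in probability,*
$$\sup_z\Big|\frac1L\sum_{l=1}^L1\{T_l\le z\}-\Phi(z)\Big|\to0,\qquad \frac1L\sum_{l=1}^L\sup_z\big|\mathbb P(T_l\le z\mid\beta)-\Phi(z)\big|\to0.$$

The unknown $c_0$ disappears from contrasts with $a^T\beta=0$. These include the two cases of most interest, irrelevant variables and ratios.

**Corollary 7** *Suppose in addition that $\Sigma$ has bounded condition number. Each of the following proportions tends to $1-\alpha$ in probability.*

*(a) The proportion of all variables for which $|\hat w_j-c_0\beta_j|\le z_\alpha\operatorname{se}(e_j)$.*

*(b) The proportion of irrelevant variables for which $|\hat w_j|\le z_\alpha\operatorname{se}(e_j)$, provided that there are at least $p/C$ of them.*

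*(c) The proportion of pairs $(i,j)$ of relevant variables for which $\beta_i/\beta_j$ lies in the Fieller (1954) set $\{t:|\hat w_i-t\hat w_j|\le z_\alpha\operatorname{se}(e_i-te_j)\}$, provided that there are at least $p/C$ relevant variables.*

## 5. Sharpness of the Dimension Condition

Let $k$ be an integer with $p^\epsilon\le k\le p/2$. Let $(W_j,W_j^\circ)$, $j\le k$, be independent and uniform on the triangle with vertices $(0,2\sqrt2)$ and $(\pm\sqrt6,-\sqrt2)$. Each pair has mean zero and identity covariance, and $\mathbb E(W_j^\circ W_j^2)=-2\sqrt2/5$.

The first $k$ features are $W_1,\dots,W_k$, with independent $N(0,1/k)$ effects. The other $p-k$ features are irrelevant. They form the vector
$$O\,(W_1^\circ,\dots,W_k^\circ,N_1,\dots,N_{p-2k})^T,$$
where $O$ is an orthogonal matrix and the $N_j$ are further independent standard normal variables. Assumptions 1 and 2 hold, with $\Sigma=I$ and $\varpi$ bounded. A subscript $\circ$ denotes the irrelevant coordinates of a vector.

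**Theorem 8 (Sharpness)** *For this design, suppose that Assumption 3 holds and that $\gamma\ne0$.*

*(a) For every $O$, $k\|w^*_\circ\|^2\to6\gamma^2/(25\rho^2)$ in probability.*

*(b) For some choice of $O$, one irrelevant variable has $\sqrt k\,|w_j^*|\to\sqrt2|\gamma|/(5\rho)$ in probability.*

*(c) Let $p/n\to0$ and $n/\{k(p-k)\}\to\kappa\in[0,\infty]$. For some choice of $O$, the proportion of irrelevant variables with $|\hat w_j|>z_\alpha\operatorname{se}(e_j)$ converges in probability to*
$$2\Phi\bigg\{-z_\alpha\Big(1+\frac{6\gamma^2\kappa}{25\sigma^2}\Big)^{-1/2}\bigg\}.$$
*This equals $\alpha$ only if $\kappa=0$, and equals one if $\kappa=\infty$.*

For the hinge loss, and hence for any vanishing bandwidth, there are smooth increasing links with $\gamma\ne0$. Start from $\pi(u)=1/(1+e^{-u})$, for which $b_0=0$, $c_0>0$ and $\varphi$ is odd. Add to $\pi$ a small multiple $t\chi$ of a smooth even function supported in $(-1/c_0,1/c_0)$, with $\mathbb E\chi(N)=0$ and $\mathbb E\{N^2\chi(N)\}\ne0$. This adds $2t\chi$ to $\varphi$. Equations (3) continue to hold, so the minimiser is unchanged, while $\gamma=2t\,\mathbb E\{N^2\chi(N)\}$.

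Part (a) shows that the order in Theorem 4 is attained. Part (c) shows that, for bounded $\varpi$, the second condition in (5) is exactly what is needed. Neither contradicts existing theory for $w^*$, since the rejected variables do have non-zero population SVM coefficients.

## 6. Interpretation of the Coefficients

Theorem 4 applies to the hinge, smoothed and logistic losses. Proposition 9(b) below, with $f=2\pi-1$, shows that the least squares slope $\Sigma^{-1}\operatorname{cov}(X,Y\mid\beta)$ is equally close to $\mathbb E(Y_0N)\beta$. Under Assumptions 1–3, all these fits are thus nearly multiples of the same vector, whether or not any of the corresponding probability models is true. This gives a precise form to the agreement of ratios suggested by Rybak et al. (2025). It also means that such agreement is not evidence for a particular link.

Smoothing plays no part in condition (5). The bandwidth need not vanish, because to the order that matters the smoothing bias changes only the multiplier. It affects precision through $\sigma/(\rho|c_0|)$.

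The results have four limits.

- They concern Gaussian random effects and log-concave features, not an arbitrary fixed $\beta$.
- Theorem 6 does not cover every individual variable. Theorem 8(b) shows that one irrelevant variable can have a population coefficient of the same order as a typical true effect.
- The case of $p$ proportional to $n$ is not treated.
- Sharpness is proved over the class of designs and links, and up to the factor $\varpi^2\le C\log^2p$. Links with $\pi(-u)=1-\pi(u)$ have $\gamma=0$, and a weaker condition may suffice for them.

## Appendix A. Random Projections and Local Curvature

The estimators and (4) are affine equivariant, so in all proofs we take $\mu=0$, $\Sigma=I$ and $\Omega=\Lambda$. Put $U=\beta^TX$. Write $P$ for expectation over $(X,Y)$ given $\beta$, and $P_n$ for the sample average. We use the following facts about log-concave distributions.

(F1) A polynomial $Q$ of degree at most two in a log-concave vector satisfies $(\mathbb E|Q|^q)^{1/q}\le C_q(\mathbb EQ^2)^{1/2}$ for $q\ge2$ (Carbery and Wright, 2001).

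(F2) If $X$ is isotropic and log-concave, $p\to\infty$ and $p/n\to0$, then $\|P_nXX^T-I\|\to0$ in probability (Adamczak et al., 2010).

(F3) Linear images of log-concave vectors are log-concave. A log-concave density on $\mathbb R$ with variance $v$ is at most $v^{-1/2}$. Isotropic log-concave densities on $\mathbb R^2$ are at most $Ce^{-\|z\|/C}$ (Kim and Samworth, 2016).

(F4) If log-concave laws on $\mathbb R^d$ converge weakly to a law with non-singular covariance, the limit has a log-concave density $q$. The densities converge in $L^1$, and uniformly on compact sets of continuity points of $q$ (Cule and Samworth, 2010; Schuhmacher et al., 2011).

**Proposition 9 (Random projections)** *Under Assumptions 1 and 2, let $f$ be measurable with $|f|\le1$, and put $f_0=\mathbb Ef(N)$ and $f_1=\mathbb E\{Nf(N)\}$. With $C$ depending only on $\epsilon$,*

*(a) $\mathbb E\{Pf(U)-f_0\}^2\le C\varpi/k$;*

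*(b) $\mathbb E\|P\{Xf(U)\}-f_1\beta\|^2\le C\varpi^2/k$;*

*(c) $\mathbb E\|P\{XX^Tf(U)\}-f_0I\|_F^2\le Cp/\sqrt k$.*

Let $\theta_0=(b_0,c_0\beta^T)^T$, $m=Y(b_0+c_0U)$ and $\psi=-Y\ell'(m)$, so that $P(\psi\mid X)=\varphi(U)$. For $\delta\in\mathbb R^{p+1}$ and $\nu>0$, define
$$R(\delta)=\ell(m+Y\mathring X^T\delta)-\ell(m)+\psi\mathring X^T\delta,$$
$$\omega_\nu(u)=\frac1{2\nu}\sum_y\pi_y(u)\,\mathbb P\{|V-y(b_0+c_0u)|\le\nu\}.$$
Set $\omega=\omega_\nu$ with $\nu=k^{-1/8}$, and $H=P\{\mathring X\mathring X^T\omega(U)\}$.

Call a deterministic sequence of values of $\beta$ *regular* if $\|\beta\|\to1$ and $U$ converges in distribution to $N$.

**Lemma 10 (Curvature)** *Under Assumptions 1–3 and along a regular sequence, the eigenvalues of $H$ are eventually bounded away from zero and infinity. For any $r\to0$,*
$$\sup_{0<\|\delta\|\le r}\frac{|PR(\delta)-\delta^TH\delta/2|}{\|\delta\|^2}\to0.$$
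*For any $\nu\to0$, both $P\omega_\nu(U)$ and $\mathbb E\omega_\nu(N)$ tend to $\rho$.*

**Lemma 11 (Empirical remainder)** *In the setting of Lemma 10, if $r\to0$ and $r^2\ge p/n$, then $\sup_{\|\delta\|\le r}|(P_n-P)R(\delta)|=o_P(r^2)$.*

Under Assumption 2, $\operatorname{var}\|\beta\|^2\le2/k$. Apply Proposition 9(a) to a countable convergence-determining family of functions. This gives sets $\mathcal G_n$ with $\mathbb P(\beta\in\mathcal G_n)\to1$ such that every sequence drawn from them is regular. The two lemmas therefore hold uniformly over $\mathcal G_n$, and we use them for random $\beta$ without further comment.

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorems 4 and 5

Put $D=P(\psi\mathring X)$, $\xi=(P_n-P)(\psi\mathring X)$ and $r^2=p/n+\varpi^2/k$. By (3) and Proposition 9(a,b) with $f=\varphi$,
$$\|D\|=O_P(\varpi/\sqrt k).$$
Since $|\psi|\le1$, the conditional covariance of $\xi$ is at most $I/n$, so $\|\xi\|=O_P(\sqrt{p/n})$.

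For each fixed $K$, Lemmas 10 and 11 give, uniformly over $\|\delta\|\le Kr$,
$$P_n\ell\{Y\mathring X^T(\theta_0+\delta)\}-P_n\ell(Y\mathring X^T\theta_0)=-(D+\xi)^T\delta+\tfrac12\delta^TH\delta+o_P(r^2).$$
We now use the usual convexity argument (Hjort and Pollard, 1993). The quadratic on the right is minimised at $\delta_0=H^{-1}(D+\xi)$, which has norm $O_P(r)$. On the sphere of radius $tr$ about $\delta_0$ it exceeds its minimum by at least $t^2r^2/C$. The left side is convex. Hence, for every $t>0$ and with probability tending to one, it has a minimiser and all its minimisers lie within $tr$ of $\delta_0$.

The same argument applies to the population loss, with $\xi=0$ and $r=\varpi/\sqrt k$. Writing $\hat\theta$ and $\theta^*$ for the sample and population minimisers,
$$\theta^*-\theta_0=H^{-1}D+o_P(\varpi/\sqrt k),\qquad \hat\theta-\theta_0=H^{-1}(D+\xi)+o_P(r).\tag{7}$$
This proves Theorem 4.

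Next apply Proposition 9(c) to $f=2k^{-1/8}\omega$, which is bounded by one. It gives
$$\|P\{XX^T\omega(U)\}-\mathbb E\omega(N)I\|_F^2=O_P(pk^{-1/4}).$$
The intercept row and column of $H$ have bounded norm, and $\mathbb E\omega(N)\to\rho$. Thus $\|H-\rho I\|_F^2=o_P(p)$, and
$$\mathbb E\{\|(H^{-1}-\rho^{-1}I)\xi\|^2\mid\beta\}\le\frac1n\|H^{-1}-\rho^{-1}I\|_F^2=o_P(p/n).$$
Consequently
$$\hat\theta-\theta_0=H^{-1}D+\xi/\rho+o_P(r).\tag{8}$$
Under (5), $r^2\sim p/n$ and $\|D\|=o_P(r)$. Since $P_n(\psi\mathring X)=D+\xi$, Theorem 5 follows. ■

### B.2 Proof of Theorem 6 and Corollary 7

*Standard errors.* This step uses only Assumptions 1–3 and $p/n\to0$. Let $F$ be the distribution function of $m$ given $\beta$, which has a bounded density by (F3). Let $\hat F$ be the empirical distribution function of the $\hat m_i$.

The sets $\{(x,y):y\mathring x^T\theta\le t\}$ have VC dimension $O(p)$, so their empirical and population probabilities differ uniformly by $O_P(\sqrt{p/n})$. For any $\delta$ and $s>0$, Markov's inequality gives
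$$\sup_t|P(m+Y\mathring X^T\delta\le t)-F(t)|\le Cs+\|\delta\|^2/s^2 .$$
Taking $s=r^{2/3}$ and using (7), we obtain $\sup_t|\hat F(t)-F(t)|=O_P(r^{2/3})$.

By (2), $\ell'(t+\eta)-\ell'(t-\eta)=\mathbb P(V-\eta\le t<V+\eta)$. Hence $\hat\rho=P\omega_\eta(U)+O_P(r^{2/3}/\eta)$. As $r^{2/3}=o(\eta)$, Lemma 10 gives $\hat\rho\to\rho$ in probability.

The function $(\ell')^2$ is monotone with values in $[0,1]$, so $\hat\sigma^2=P\psi^2+o_P(1)$. Now $P(\psi^2\mid X)$ is a bounded function of $U$, and Proposition 9(a) gives $\hat\sigma^2\to\sigma^2$. Together with (F2), these facts yield
$$\sup_{a\ne0}\Big|\frac{\sqrt n\,\rho\operatorname{se}(a)}{\sigma\|a\|}-1\Big|=o_P(1).\tag{9}$$

*The linear term.* Let $\xi_w$ be $\xi$ without its intercept coordinate. Put $\zeta_l=\sqrt n\,\bar a_l^T\xi_w/\sigma$ and $A=L^{-1}\sum_l\bar a_l\bar a_l^T$. By (6) and (8),
$$\frac1L\sum_l\Big\{\frac{\sqrt n\rho}{\sigma}\bar a_l^T(\hat w-c_0\beta)-\zeta_l\Big\}^2\le Cn\|A\|\,o_P(p/n)=o_P(1).$$
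In view of (9), it suffices to prove the theorem with $\zeta_l$ in place of $T_l$.

Let $\Gamma=\operatorname{cov}(\psi X\mid\beta)$, so that $\|\Gamma\|\le1$. Proposition 9(c) and the bound on $D$ give
$$\|\Gamma-\sigma^2I\|_F^2=o_P(p).\tag{10}$$
Therefore
$$\frac1L\sum_l(\bar a_l^T\Gamma\bar a_l-\sigma^2)^2\le\|A\|\,\|\Gamma-\sigma^2I\|_F^2=o_P(1),$$
$$\frac1{L^2}\sum_{l,l'}(\bar a_l^T\Gamma\bar a_{l'})^2=\operatorname{tr}(A\Gamma A\Gamma)\le\frac Cp .$$

Given $\beta$, each $\zeta_l$ is a normalised sum of independent centred variables, whose third moments are bounded by (F1). The first inequality and the Berry–Esseen theorem prove the second assertion of Theorem 6.

By both inequalities and the bivariate central limit theorem, $(\zeta_l,\zeta_{l'})$ is asymptotically standard bivariate normal, uniformly over all but a vanishing proportion of pairs. So, given $\beta$, the average $L^{-1}\sum_l1\{\zeta_l\le z\}$ has mean tending to $\Phi(z)$ and variance tending to zero. Monotonicity in $z$ makes the convergence uniform, which proves the first assertion.

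*The corollary.* When $\Sigma$ has bounded condition number, it is enough to check (6) for the unit vectors $a_l/\|a_l\|$ in the original coordinates. This is immediate in (a) and (b).

In (c), take $a_{ij}=e_i-(\beta_i/\beta_j)e_j$. Then $a_{ij}^T\beta=0$ and $a_{ij}a_{ij}^T/\|a_{ij}\|^2\preceq e_ie_i^T+e_je_j^T$. With $s$ relevant variables, the average over ordered pairs has norm at most $2/s$. ■

### B.3 Proof of Theorem 8

First take $O=I$, and let $j^\circ$ index the coordinate $W_j^\circ$. Put $\beta_{\max}=\max_j|\beta_j|$. We may work on events where $\beta_{\max}\to0$, $\|\beta\|\to1$, $k\sum_j\beta_j^4\to3$ and $k\sum_j\beta_j^6\to0$.

*Smoothness of partial sums.* For an index set $J$ with at most two elements, let $q_J$ be the density of $U_J=\sum_{j\notin J}\beta_jW_j$. Split this sum into four independent groups, each with variance at least $1/5$. By (F3), each group has a unimodal density bounded by $\sqrt5$, whose derivative is thus a measure of total variation at most $2\sqrt5$. It follows that $q_J$ and its first three derivatives are bounded by $C$ in both $L^1$ and $L^\infty$.

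Since $|\varphi|\le1$ and $\int\omega(u)\,du\le C$, the functions
$$G_j(t)=P\varphi(U_{\{j\}}+t),\qquad g_J(t)=P\omega(U_J+t)$$
have bounded derivatives up to order three.

*The score.* The central limit theorem and (F4) give $G_j(t)-\mathbb E\varphi(N+t)\to0$ for each $t$, uniformly in $j$. As third derivatives are bounded, $G_j''(0)\to\gamma$ uniformly in $j$. Since $\mathbb EW_j^\circ=\mathbb E(W_j^\circ W_j)=0$, Taylor expansion gives
$$D_{j^\circ}=P\{W_j^\circ G_j(\beta_jW_j)\}=-\frac{\sqrt2}5\{\gamma+o(1)\}\beta_j^2+O(|\beta_j|^3).$$
The Gaussian coordinates of $D$ vanish. Hence
$$k\|D_\circ\|^2\to\frac{6\gamma^2}{25},\qquad \sum_{j\le k}D_{j^\circ}\to-\frac{\sqrt2\gamma}5.\tag{11}$$

*The Hessian.* Consider row $j^\circ$ of $H-P\omega(U)I$.

- Its entries in columns $j$ and $j^\circ$ are $O(|\beta_j|)$, by first-order expansion of $g_{\{j\}}$.
- Its intercept entry is $O(\beta_j^2)$, by the expansion used for $D_{j^\circ}$.
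- For $i\ne j$, its entries in columns $i$ and $i^\circ$ have the form $P\{W_j^\circ W g_{\{i,j\}}(\beta_iW_i+\beta_jW_j)\}$, where $W$ is $W_i$ or $W_i^\circ$. Expand to second order in $\beta_jW_j$. Only the remainder survives, and since $\mathbb EW=0$ it is $O(\beta_j^2|\beta_i|)$.

The rows and columns belonging to Gaussian coordinates vanish. The irrelevant rows of $H-P\omega(U)I$ are therefore the sum of a block-diagonal matrix with entries $O(\beta_{\max})$ and a matrix with squared Frobenius norm $O(\sum_j\beta_j^4)$. Their operator norm tends to zero.

Now $P\omega(U)\to\rho$ and $H^{-1}-\rho^{-1}I=\rho^{-1}(\rho I-H)H^{-1}$. It follows that $(H^{-1}D)_\circ=D_\circ/\rho+o_P(k^{-1/2})$. By (7) and (8),
$$\rho w^*_\circ=D_\circ+o_P(k^{-1/2}),\qquad \rho\hat w_\circ=D_\circ+\xi_\circ+o_P(r),\tag{12}$$
where $r^2\asymp p/n+1/k$.

*Parts (a) and (b).* Replacing $I$ by $O$ multiplies $w^*_\circ$ and $\hat w_\circ$ by $O$. Part (a) follows from (11) and (12). So does (b), on taking the first row of $O$ to be $k^{-1/2}(1,\dots,1,0,\dots,0)$, with $k$ ones.

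*Part (c).* By (10), the conditional mean of $\|\xi_\circ\|^2$ is $\{\sigma^2+o_P(1)\}(p-k)/n$. Its conditional variance is at most $C(p/n^2+p^2/n^3)$. Also $D_\circ^T\xi_\circ=O_P(\|D\|/\sqrt n)=o_P(r^2)$. Thus $v=D_\circ+\xi_\circ$ has norm of exact order $r$, and
$$\frac{n\|v\|^2}{\sigma^2(p-k)}\to1+\frac{6\gamma^2\kappa}{25\sigma^2}\quad\text{in probability}.$$

Let $O$ be Haar distributed and independent of everything else. Then $Ov/\|v\|$ is uniform on the sphere, so the empirical distribution of the coordinates of $\sqrt{p-k}\,Ov/\|v\|$ tends to $N(0,1)$. The remainder in (12) is $o_P(\|v\|)$ and does not affect this limit. With (9), the proportion of rejections converges in mean to the stated value. For each $n$, fix an $O$ at which the mean absolute error is no larger than its Haar average. ■

## Appendix C. Proofs of Auxiliary Results

### C.1 Proof of Proposition 9

The use of an independent copy of $X$ follows Hall and Li (1993). Bounding a moment tensor one slice at a time by the Poincaré inequality is familiar for third moments (Eldan, 2013; Jiang et al., 2020). Here it is extended to all orders, with radial weights.

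Choose coordinates in which $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, and write $\beta=\Lambda^{1/2}g$ with $g$ standard normal. Put $Z=\Lambda^{1/2}X$ and $S=\|Z\|^2$, so that $U=g^TZ$ and $\mathbb ES=1$. A tilde denotes an independent copy.

We have $\operatorname{tr}\Lambda^2\le1/k$, so the Poincaré inequality gives $\operatorname{var}S\le4\varpi/k$. By (F1) and the Cauchy–Schwarz inequality,
$$\mathbb E\{(1+X_i^2)(S-1)^2\}\le\frac{C\varpi}k,\qquad \mathbb E|\langle Z,\tilde Z\rangle|^q\le C_qk^{-q/2},\qquad \mathbb E\langle X,\tilde X\rangle^4\le Cp^2.\tag{13}$$
Since $1,X_1,\dots,X_p$ are orthonormal, Bessel's inequality gives
$$\|\mathbb E\{XF(X)\}\|^2\le\operatorname{var}F(X).\tag{14}$$
Applying (14) to each column and using (13), we find that any $\chi$ with $|\chi(S)|\le C|S-1|$ satisfies
$$\|\mathbb E\{XZ^T\chi(S)\}\|_F^2\le\frac{C\varpi}k,\qquad \|\mathbb E\{XX^T\chi(S)\}\|_F^2\le\frac{Cp\varpi}k.\tag{15}$$
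Recall also that $\varpi\le C\log p\le C\sqrt k$.

*Step 1: Hermite expansion.* Let $\vartheta$ be smooth, with values in $[0,1]$, supported in $[1/2,3/2]$ and equal to one at $1$. Then $1-\vartheta(S)\le C|S-1|$. By (13) and (14), applied column by column in (c), replacing $f(U)$ by $f(U)\vartheta(S)$ introduces errors within the claimed bounds.

Let $\mathrm h_l$ be the orthonormal Hermite polynomials, and put $a_l(s)=\mathbb E\{f(\sqrt sN)\mathrm h_l(N)\}$. Then $\sum_la_l(s)^2\le1$, $a_0(1)=f_0$ and $a_1(1)=f_1$. Moreover,
$$a_l(s)=s^{-1/2}\int f(u)\,\mathrm h_l(u/\sqrt s)\,\phi(u/\sqrt s)\,du .$$
Hence $\chi_l(s)=\vartheta(s)s^{-l/2}a_l(s)$ is smooth, and each of its derivatives is bounded independently of $f$.

Let $\Psi$ be $1$, $X$ or $XX^T$. Then $P\{\Psi f(U)\vartheta(S)\}=\sum_lJ_l$, where
$$J_l=P\{\Psi\,\vartheta(S)\,a_l(S)\,\mathrm h_l(g^TZ/\sqrt S)\}.$$
For unit vectors $e$ and $\tilde e$, $\mathbb E\{\mathrm h_l(g^Te)\mathrm h_{l'}(g^T\tilde e)\}=1\{l=l'\}\langle e,\tilde e\rangle^l$. The $J_l$ are therefore orthogonal as functions of $g$, and
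$$\mathbb E\|J_l\|_F^2=\mathbb E\{\langle\Psi,\tilde\Psi\rangle\chi_l(S)\chi_l(\tilde S)\langle Z,\tilde Z\rangle^l\}=\|\mathbb E\{\Psi\otimes Z^{\otimes l}\chi_l(S)\}\|_F^2.$$
Where $\vartheta(S)\vartheta(\tilde S)>0$, the cosine between $Z$ and $\tilde Z$ is at most $\min(1,2|\langle Z,\tilde Z\rangle|)$ in absolute value. Since $\sum_l|a_l(S)a_l(\tilde S)|\le1$, it follows from (13) that, for each fixed $d\ge1$,
$$\sum_{l\ge d}\mathbb E\|J_l\|_F^2\le C_d\big(\mathbb E\langle\Psi,\tilde\Psi\rangle^2\big)^{1/2}k^{-d/2}.\tag{16}$$

*Step 2: low orders.* For (a), we have $(J_0-f_0)^2\le C\varpi/k$ by (13). By (14), $\mathbb EJ_1^2\le k^{-1}\|\mathbb E\{X\chi_1(S)\}\|^2\le C/k$. Now use (16) with $d=2$.

For (c), $J_0-f_0I=\mathbb E[XX^T\{\chi_0(S)-\chi_0(1)\}]$. Use (15), and (16) with $d=1$.

For (b), we have $\|J_0\|^2\le\operatorname{var}\chi_0(S)\le C\varpi/k$. Next,
$$J_1-f_1\beta=\mathbb E[XZ^T\{\chi_1(S)-\chi_1(1)\}]\,g,$$
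whose mean square is at most $C\varpi/k$ by (15). With $d=\lceil2+1/\epsilon\rceil$, the right side of (16) is $C\sqrt p\,k^{-d/2}\le C/k$. It remains to bound $\mathbb E\|J_l\|^2$ for the finitely many $l$ with $2\le l<d$.

*Step 3: intermediate orders.* Let $j\ge0$, and let $\chi$ be smooth and supported in $[1/2,3/2]$. For a tensor $A$ with $\|A\|_F=1$, put
$$F_A=\langle A,X\otimes Z^{\otimes j}\rangle\,\chi(S).$$
We may take $A$ to be symmetric in its last $j$ indices. Define
$$\mathcal B_j(\chi)=\sup_A\mathbb EF_A^2,\qquad \mathcal V_j(\chi)=\sup_A\operatorname{var}F_A,\qquad \mathcal E_j(\chi)=\sup_{\|B\|_F=1}\mathbb E\{\langle B,Z^{\otimes j}\rangle^2\chi(S)^2\}.$$
Constants in this step depend on $j$, on $\epsilon$ and on bounds for finitely many derivatives of $\chi$.

The derivative of $F_A$ in $X_i$ is the sum of the three terms
$$\langle A_{i\,\cdot},Z^{\otimes j}\rangle\chi(S),\qquad j\sqrt{\lambda_i}\,\langle A_{\cdot\,i\,\cdot},X\otimes Z^{\otimes(j-1)}\rangle\chi(S),\qquad 2\lambda_iX_i\langle A,X\otimes Z^{\otimes j}\rangle\chi'(S).$$
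Here $A_{i\,\cdot}$ and $A_{\cdot\,i\,\cdot}$ are the slices with the first or second index fixed at $i$, and the middle term is absent when $j=0$. The squared norms of either family of slices sum to one. Also $\lambda_i\le1/k$ and $\sum_i\lambda_i^2X_i^2\le S/k$. The Poincaré inequality therefore gives
$$\mathcal V_j(\chi)\le3\varpi\Big\{\mathcal E_j(\chi)+\frac{j^2}k\mathcal B_{j-1}(\chi)+\frac6k\mathcal B_j(\chi')\Big\}.\tag{17}$$

By (14), applied to each entry of $Z^{\otimes j}\chi(S)$, we have $(\mathbb EF_A)^2\le\mathbb E\{S^j\chi(S)^2\}\le C$. Clearly $\mathcal E_j(\chi)\le C$. Hence
$$\mathcal B_j(\chi)\le C\varpi+\frac{C\varpi}k\{\mathcal B_{j-1}(\chi)+\mathcal B_j(\chi')\}.$$
Iterate this inequality $\lceil2/\epsilon\rceil$ times and finish with the trivial bound $\mathcal B_j\le Cp$. Since $\varpi/k\le Cp^{-\epsilon/2}$, the result is $\mathcal B_j(\chi)\le C\varpi$.

For $j\ge1$ we also have $\mathcal E_j(\chi)\le C/k$. For $j=1$, this holds because $\|\Lambda\|=1/k$. For $j\ge2$, $\mathcal E_j(\chi)$ is the operator norm of a second-moment matrix, and is at most its Frobenius norm. By (13), the latter is at most $C(\mathbb E\langle Z,\tilde Z\rangle^{2j})^{1/2}\le Ck^{-j/2}$.

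Substituting in (17) gives $\mathcal V_j(\chi)\le C\varpi^2/k$ for $j\ge1$. Finally, take $l=j+1\ge2$ and $\chi=\chi_l$, and separate one factor of $Z$:
$$\mathbb E\|J_l\|^2=\sum_i\lambda_i\big\|\mathbb E\{X_i\,X\otimes Z^{\otimes j}\chi_l(S)\}\big\|_F^2=\sum_i\lambda_i\sup_A\operatorname{cov}(X_i,F_A)^2\le\mathcal V_j(\chi_l)\le\frac{C\varpi^2}k .$$
This proves (b). ■

### C.2 Proof of Lemma 10

Let $\Delta(s,t)=(s-t)_+-s_++t\,1\{s>0\}$. This function is positively homogeneous and 1-Lipschitz in $t$, and it satisfies
$$0\le\Delta(s,t)\le(|t|-|s|)_+,\qquad \int\Delta(s,t)\,ds=t^2/2 .$$
By (2), $R(\delta)=\mathbb E_V\Delta(V-m,Y\mathring X^T\delta)$.

Take any unit vectors $e=e_n$ in $\mathbb R^{p+1}$ and any positive $t=t_n\to0$. It suffices to show that every subsequence has a further subsequence along which $2t^{-2}PR(te)$ and $e^THe$ have the same limit in $(0,\infty)$.

Write $\mathring X^Te=\mathsf w(U,\Xi)$, where $\mathsf w(u,x)=\alpha_0+\alpha_1u+\alpha_2x$ and $\Xi=v^TX$ for a unit vector $v$ orthogonal to $\beta$. Then $\alpha_0^2+\alpha_1^2\|\beta\|^2+\alpha_2^2=1$. By (F3), the density $q_n$ of $(U,\Xi)$ is at most $Ce^{-(|u|+|x|)/C}$.

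Pass to a subsequence along which the $\alpha_i$ converge, $V$ converges almost surely and $(U,\Xi)$ converges weakly. The limit law is isotropic, with a log-concave density $q$ whose first marginal is $\phi$. Every vertical line therefore meets the interior of the support of $q$, and contains at most two of its boundary points. By (F4), whenever $u_n\to u$ we have $q_n(u_n,x)\to q(u,x)$ for almost every $x$.

Condition on $V$ and substitute $u=u_y+tz$. Since $V-y(b_0+c_0u)=-yc_0tz$,
$$\frac{PR(te)}{t^2}=\sum_y\mathbb E_V\iint\pi_y(u)\,q_n(u,x)\,\Delta\{-yc_0z,\;y\,\mathsf w(u,x)\}\,dz\,dx .$$
The integrand vanishes unless $|z|\le C(1+|u|+|x|)$. It is thus bounded by $Ce^{-(|z|+|x|)/C}$, uniformly in $V$. By dominated convergence, $2t^{-2}PR(te)$ tends to
$$Q=\frac1{|c_0|}\sum_y\mathbb E_V\Big\{\pi_y(u_y)\int q(u_y,x)\,\mathsf w(u_y,x)^2dx\Big\},$$
where all quantities take their limiting values. For any $\nu\to0$, the substitution $u=u_y+\nu z$ shows in the same way that $P\{(\mathring X^Te)^2\omega_\nu(U)\}\to Q$. In particular, $e^THe\to Q$.

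The limit $Q$ is finite. If $Q=0$, then $\alpha_2=0$ and $\alpha_0+\alpha_1u_y=0$ almost surely for both values of $y$. Since $u_1\ne u_{-1}$ with positive probability, this forces $\alpha_0=\alpha_1=0$, a contradiction.

When $e$ is the intercept direction, $Q=\rho$, so $P\omega_\nu(U)\to\rho$. The same substitution with $\phi$ as the density gives $\mathbb E\omega_\nu(N)\to\rho$. ■

### C.3 Proof of Lemma 11

Fix $s>0$. Write $R=R_1+R_2$, where $R_1$ is the part of $\mathbb E_V\Delta(V-m,Y\mathring X^T\delta)$ arising from $|V-m|\le s$.

As a function of $\mathring X^T\delta$, $R_1$ vanishes at zero and is Lipschitz with constant $\mathsf L=\mathbb P_V(|V-m|\le s)$. Since $m$ has a bounded density, $P\mathsf L\le Cs$. Symmetrisation and contraction (Ledoux and Talagrand, 1991), followed by the Cauchy–Schwarz inequality and (F1), give
$$\mathbb E\sup_{\|\delta\|\le r}|(P_n-P)R_1|\le4r\Big\{\frac{P(\mathsf L^2\|\mathring X\|^2)}n\Big\}^{1/2}\le Cr\sqrt{p/n}\;s^{1/4}\le Cr^2s^{1/4}.$$

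For $R_2$, write $\delta=re$ with $\|e\|\le1$, and fix $B>0$. Once $r\le s/B$,
$$0\le R_2\le(|\mathring X^T\delta|-s)_+\le\frac{r^2}s\big\{(\mathring X^Te)^2-B^2\big\}_+ .$$
The last factor equals $(\mathring X^Te)^2-\min\{(\mathring X^Te)^2,B^2\}$. Uniformly in $e$, the empirical mean of the first term is within $o_P(1)$ of its expectation, by (F2). The same holds for the second term with error $O_P(B\sqrt{p/n})$, by contraction. By (F1), the expectation of their difference is at most $C/B^2$.

Altogether,
$$r^{-2}\sup_{\|\delta\|\le r}|(P_n-P)R(\delta)|\le O_P(s^{1/4})+\frac C{sB^2}+o_P(1),$$
where the first term has expectation at most $Cs^{1/4}$. Let $n\to\infty$, then $B\to\infty$, then $s\to0$. ■

## References

R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *Journal of the American Mathematical Society*, 23, 2010.

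A. Ai, A. Lapanowski, Y. Plan, and R. Vershynin. One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra and its Applications*, 441, 2014.

P. C. Bellec. Observable adjustments in single-index models for regularized M-estimators with bounded p/n. *Annals of Statistics*, 53, 2025.

S. G. Bobkov, G. P. Chistyakov, and F. Götze. Poincaré inequalities and normal approximation for weighted sums. *Electronic Journal of Probability*, 25, 2020.

D. R. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth, 1983.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

Y. Chang, J. Y. Park, and G. Yan. Using SVM to estimate and predict binary choice models. arXiv:2601.22659, 2026.

C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20, 1995.

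M. Cule and R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electronic Journal of Statistics*, 4, 2010.

P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 12, 1984.

M. L. Eaton. A characterization of spherical distributions. *Journal of Multivariate Analysis*, 20, 1986.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

E. C. Fieller. Some problems in interval estimation. *Journal of the Royal Statistical Society, Series B*, 16, 1954.

L. Goldstein and X. Wei. Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. *Information and Inference*, 8, 2019.

P. Hall and K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. *Annals of Statistics*, 21, 1993.

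N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993.

H. Jiang, Y. T. Lee, and S. S. Vempala. A generalized central limit conjecture for convex bodies. In *Geometric Aspects of Functional Analysis*. Springer, 2020.

A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Annals of Statistics*, 44, 2016.

B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

J.-Y. Koo, Y. Lee, Y. Kim, and C. Park. A Bahadur representation of the linear support vector machine. *Journal of Machine Learning Research*, 9, 2008.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

H. Leeb. On the conditional distributions of low-dimensional projections from high-dimensional data. *Annals of Statistics*, 41, 2013.

B. Li, A. Artemiou, and L. Li. Principal support vector machines for linear and nonlinear sufficient dimension reduction. *Annals of Statistics*, 39, 2011.

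K.-C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 17, 1989.

A. Montanari and B. Saeed. Universality of empirical risk minimization. In *Conference on Learning Theory*, 2022.

R. Rifkin, M. Pontil, and A. Verri. A note on support vector machine degeneracy. In *Algorithmic Learning Theory*, 1999.

P. A. Ruud. Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. *Econometrica*, 51, 1983.

J. Rybak, H. Battey, and W.-X. Zhou. On inference for the support vector machine. *Journal of Machine Learning Research*, 26, 2025.

D. Schuhmacher, A. Hüsler, and L. Dümbgen. Multivariate log-concave distributions as a nearly parametric model. *Statistics & Risk Modeling*, 28, 2011.

L. Steinberger and H. Leeb. On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli*, 24, 2018.

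V. N. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Mathematics Doklady*, 19, 1978.

P. Sur and E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences*, 116, 2019.

X. Wang, Z. Yang, X. Chen, and W. Liu. Distributed inference for linear support vector machine. *Journal of Machine Learning Research*, 20, 2019.

S. Zhou, J. Xia, and J. Zhang. Statistical inference for smoothed support vector machines in high dimensions: from offline to online data. arXiv:2605.15911, 2026.
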